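\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\V}{\mathsf{FP}}
\newcommand{\T}{\mathsf{TP}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Eff}{\mathrm{Eff}}
\newcommand{\bPhi}{\overline{\Phi}}
\newcommand{\bG}{\overline{G}}

\begin{document}
\title{The optimal error rate in multiple comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that each of $\T$ true rejections is worth one unit and that $\V$ false rejections cost $c(\V)$. An analyst who knows the model uses the most powerful procedure, possibly randomized, that satisfies a prescribed error criterion. Which criterion should be prescribed? We compare all closed constraints on the law of $(\V,\T)$ that are preserved by abstaining at random. Each is judged by its worst expected gain over all models, with any dependence, in which a gain of at least $x$ is possible. For every number $m$ of tests and every non-decreasing cost, a single criterion is best for all $x$, and it is a scaled error rate: $\E c(\V)\le\sigma_m(\E\T)$. For a fixed price $\lambda$ it reads $\lambda\,\E\V\le(1-\E R/m)\,\E\T$, where $R=\V+\T$. For every convex cost we compute the fraction of the best gain that can be guaranteed as that gain grows. The fraction is $0$ for a fixed price. It is $3/4$ for a quadratic cost, and square-root scaling attains it. Finally, for sparse, independent, one-sided Gaussian tests with unknown effects and $c(v)\sim\lambda v^a$, we find the step-up thresholds with the best asymptotic worst-case efficiency. They are proportional to $r^{1/a}$, with an explicit constant.
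\end{abstract}

\section{Introduction}
A family of $m$ tests produces $\T$ true rejections and $\V$ false ones, $R=\T+\V$ in all. The usual way of designing a multiple comparison procedure has two steps. One chooses an error rate and a level, and one then looks for as much power as this constraint allows. The optimality theory of the subject is almost entirely about the second step.

\citet{MTM2013} raised the question of the first step. They valued a true rejection at $1$ and a false one at $-\lambda$, and used this gain to compare the scaled error rates $\mathrm{SEV}_s=\E[\V/s(R\vee1)]$. These rates are controlled under independence by the step-up (SU) procedure with thresholds $\alpha s(r)/m$. The choices $s(r)=r^\gamma$ run from Bonferroni's procedure to that of \citet{BH1995}. The best $\gamma$ turned out to depend on the number and the size of the effects, and simulations at $\alpha=0.05$ suggested $\gamma=1/2$ as a default. The authors also remarked that the price of a false discovery ought to rise with the number already made. The cost $\lambda(1+2+\dots+\V)$ is used for this purpose in the revised version of \citet{Mesk2011}.

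Two situations show what makes the choice hard. When the effects are very strong, almost all of them are found at no cost. A most powerful procedure still spends its whole error allowance on the last few, so a generous error rate is wasteful. When the effects are weak and numerous, further rejections remain worth their price for a long time, so a strict error rate is wasteful. An error rate involves only $\V$ and $\T$, and it cannot tell these situations apart.

We find the best compromise, among scaled error rates and all their competitors. The analyst is taken to know the model and to maximize power, with randomization allowed. The error criterion is fixed beforehand and is judged by its worst case over all models.
\begin{itemize}
\item For every $m$ and every non-decreasing cost $c$, there is a uniformly best error criterion, and it bounds the expected cost by a scaling function of the power (Theorem~\ref{thm:main}). The competitors are all closed constraints on the law of $(\V,\T)$ that are preserved by abstaining at random. For a fixed price the answer has a closed form (Corollary~\ref{cor:fixed}).
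\item For every nonzero convex cost, the fraction of the best possible gain that a criterion can guarantee, uniformly in $m$ and as that gain grows, is exactly
\[
1-\sup_{0<u<1}\ \frac{1-u}{u}\ \limsup_{v\to\infty}\frac{c(uv)}{c(v)}
\]
(Theorem~\ref{thm:eff}). For the cost $\lambda(1+\dots+\V)$ this is $3/4$. It is attained by $2\lambda\,\E[\V(\V+1)]\le\E\T$, which lets the false rejections grow like the square root of the true ones.
\item The same constants govern SU procedures, which do not use the model. Consider independent one-sided Gaussian tests in which a vanishing fraction, at most $m^{-\beta}$, of the nulls is false, and a convex cost $c(v)\sim\lambda v^a$. We determine the best asymptotic worst-case efficiency over all threshold sequences (Theorem~\ref{thm:su}). Unless $a=1$ and $\beta=0$, it is positive, and among the thresholds $\alpha r^\gamma/m$ with fixed $\alpha$ and $\gamma$ only $\gamma=1/a$ can have positive efficiency.
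\end{itemize}

We know of no earlier result that optimizes over error criteria in this generality. For a given criterion, optimal or admissible procedures are studied by \citet{LRS2005}, \citet{SunCai2007}, \citet{FDR2009}, \citet{HR2021}, \citet{NieWu2023}, \citet{SunWang2026} and \citet{LiDong2026}, among others. The classification risk of the Benjamini--Hochberg procedure is analyzed by \citet{GW2002}, \citet{Bogdan2011}, \citet{NR2012} and \citet{ACR2024}. That risk counts the undetectable alternatives too, so matching it to first order does not imply matching the gain. Closest to our problem are \citet{SXF2024}. They observe that the FDR level suited to a given price depends on the unknown alternative, and they propose a procedure that aims at the gain directly. Our results say exactly how much is lost by working through an error rate.

Some of the ideas come from other fields. Restricting the choices of a better informed agent is the delegation problem of economics \citep{AV2010,KK2018}, and the worst-case viewpoint is that of \citet{Carroll2015}. \citet{VWN2021} derive multiplicity corrections from a different principal--agent model, based on the costs of research. The constants obtained for power costs are those of the price of anarchy in selfish routing \citep{RT2002,Rough2003}, where $4/3$ corresponds to our $3/4$.

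Section~\ref{sec:opt} contains the exact theory and Section~\ref{sec:asym} the efficiency formula. Section~\ref{sec:su} treats SU procedures.

\section{Optimality of error rates}\label{sec:opt}
\subsection{A common scale for error criteria}
A \emph{problem} $P$ is a joint law for the set of false null hypotheses, a subset of $\{1,\dots,m\}$ of size $m_1$, and for data in an arbitrary measurable space. No independence is assumed. A \emph{procedure} is a randomized map from the data to rejection sets, and its \emph{outcome law} is the law $\mu$ of $(\V,\T)$.

The set $\cL(P)$ of outcome laws available in $P$ is convex and compact. Indeed, the procedures form a convex and weak-$*$ compact subset of $(L^\infty)^{2^m}$, on which the outcome law is linear and continuous. Rejecting nothing has the outcome law $\delta_0$, the point mass at $(0,0)$.

The cost $c$ is a finite non-decreasing function on $\{0,1,2,\dots\}$ with $c(0)=0$, extended to $[0,\infty)$ by linear interpolation. We call $\E c(\V)$ the \emph{cost} of a procedure. Its \emph{power} and its \emph{gain} are
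\[
\tau(\mu)=\E\T,\qquad \cG(\mu)=\E\T-\E c(\V).
\]
The best possible gain is $G(P)=\max_{\mu\in\cL(P)}\cG(\mu)\in[0,m]$, and a procedure attaining it is called an \emph{oracle}.

An \emph{error criterion} is a non-empty closed set $\cA$ of laws on $\{(v,t)\in\mathbb{Z}_+^2:v+t\le m\}$ such that
\begin{equation}\label{eq:abstain}
\mu\in\cA,\quad 0\le\theta\le1\quad\Longrightarrow\quad\theta\mu+(1-\theta)\delta_0\in\cA .
\end{equation}
A procedure is \emph{permitted} if its outcome law is in $\cA$. Condition \eqref{eq:abstain} says that a permitted procedure stays permitted if it sometimes abstains, on the toss of a coin. Every constraint $\E f(\V,\T)\le\alpha$ with $f(0,0)\le\alpha$ is an error criterion, and so is any intersection of such constraints. This covers the FWER, the $k$-FWER, the per-family error rate, the FDR, its marginal and positive versions, exceedance probabilities of $\V/R$, and every SEV. Levels and scaling functions may depend on $m$ and $c$.

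A procedure is \emph{$\cA$-most powerful} in $P$ if it has the largest power among the permitted procedures. One exists by compactness. For $0\le x\le m$, the \emph{guarantee} of $\cA$ is
\[
W_\cA(x)=\inf\bigl\{\cG(\mu):\ G(P)\ge x,\ \mu\text{ is the outcome law of an $\cA$-most powerful procedure in }P\bigr\}.
\]
Let $W^+_\cA(x)\ge W_\cA(x)$ be the same infimum when, in each $P$, only the $\cA$-most powerful procedures of largest gain are retained. Our upper bounds hold for $W^+_\cA$, so they do not rely on a perverse breaking of ties.

\subsection{The best error criterion}
For $0\le x\le\E m_1$, let $K_P(x)$ be the least cost of a procedure with power $x$ in $P$. Define the scaling function
\begin{equation}\label{eq:sigma}
\sigma_m(x)=\sup\{K_P(x):\ G(P)\ge x\},\qquad 0\le x\le m .
\end{equation}
This is the most that one can be forced to pay for $x$ true rejections when a gain of $x$ is available. The supremum is over a non-empty set, because $G(P)=m$ when all the nulls are false.

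\begin{theorem}\label{thm:main}
Let $m\ge1$ and let $c$ be any cost.
\begin{enumerate}
\item[(a)] The constraint
\[
\cA_m^*:\qquad \E c(\V)\le\sigma_m(\E\T)
\]
is an error criterion, and $W_{\cA_m^*}(x)=x-\sigma_m(x)$ for all $x\in[0,m]$.
\item[(b)] Every error criterion $\cA$ satisfies $W^+_\cA(x)\le x-\sigma_m(x)$ for all $x\in[0,m]$.
\end{enumerate}
\end{theorem}

There is thus no trade-off between problems with small and large possible gains. The proof uses two lemmas.

\begin{lemma}\label{lem:sigma}
The function $x-\sigma_m(x)$ is non-decreasing, $\sigma_m(x)/x$ is non-increasing, and $\sigma_m$ is continuous.
\end{lemma}

\begin{proof}
The function $K_P$ is convex and non-negative, and $K_P(0)=0$. Hence it is non-decreasing. The concave function $x-K_P(x)$ has its maximum $G(P)$ at the power $x^*$ of an oracle, and $x^*\ge G(P)$. Therefore
\begin{equation}\label{eq:mono}
x\mapsto x-K_P(x)\ \text{ is non-decreasing on }[0,G(P)].
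\end{equation}
Now $x-\sigma_m(x)$ is the infimum of $x-K_P(x)$ over a set of problems that shrinks as $x$ grows. This proves the first claim.

Let $x<y$ and $G(P)\ge y$. Let $P'$ be the problem that follows $P$ with probability $x/y$ and otherwise has only true nulls, the data revealing which case occurred. Then $G(P')\ge x$ and $K_{P'}(x)=(x/y)K_P(y)$. This proves the second claim.

For the third, let $x<y$ and $G(P)\ge x$, and put $\varepsilon=(y-x)/(m-x)$. Let $P''$ follow $P$ with probability $1-\varepsilon$ and otherwise have only false nulls, the case again being revealed. Then $G(P'')\ge(1-\varepsilon)x+\varepsilon m=y$. If $\varepsilon<1$, a procedure with power $y$ in $P''$ has conditional power at least $x$ in the first case. Hence $K_{P''}(y)\ge(1-\varepsilon)K_P(x)$, which is also true for $\varepsilon=1$. Since
\[
K_P(x)\le K_P(x^*)=x^*-G(P)\le m-x,
\]
we obtain $\sigma_m(y)\ge\sigma_m(x)-(y-x)$. The first claim gives $\sigma_m(y)\le\sigma_m(x)+(y-x)$.
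\end{proof}

The second lemma shows that whatever cost a criterion tolerates will, in some problem, be paid for almost nothing. Given a law $\mu$, call $r$ \emph{barren} if $\mu(R=r,\ \T>0)=0$. Let $\mu^\circ$ be obtained from $\mu$ by moving all outcomes with barren $R$ to $(0,0)$. Then $\tau(\mu^\circ)=\tau(\mu)$. Moreover,
\begin{equation}\label{eq:circ}
\mu\in\cL(P)\quad\Longrightarrow\quad\mu^\circ\in\cL(P),
\end{equation}
since a procedure can withdraw its rejections whenever their number is barren.

\begin{lemma}\label{lem:force}
Let $\cA$ be an error criterion, $\mu\in\cA$ and $x<\tau(\mu)$. There is a problem $Q$ with $G(Q)\ge x$ in which every $\cA$-most powerful procedure has gain at most $\cG(\mu^\circ)$.
\end{lemma}

\begin{proof}
Draw $(V,T)$ from $\mu$ and put $N=V+T$. Let the false nulls form a uniformly chosen subset $A$ of $\{1,\dots,N\}$ of size $T$. The data are $(N,B)$, where $B$ is a hint. With probability $1-\varepsilon$ we take $B=A$. Otherwise $B$ is uniform among all subsets of $\{1,\dots,N\}$, independently of $A$ given $N$. Which case occurred is not revealed.

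Rejecting $B$ has gain at least $(1-\varepsilon)\tau(\mu)-\varepsilon c(m)$. So $G(Q)\ge x$ for a small enough $\varepsilon>0$.

Rejecting $\{1,\dots,N\}$ has outcome law $\mu$. It is therefore permitted, and it finds every false null. Hence every $\cA$-most powerful procedure finds every false null almost surely. If $r$ is not barren, each $i\le r$ belongs to $A$ with positive probability given $N=r$ and any value of $B$. Such a procedure must therefore reject all of $\{1,\dots,r\}$ on $\{N=r\}$, and it then makes at least $V$ false rejections. Its cost is at least that of $\mu^\circ$, while its power is $\tau(\mu^\circ)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:sigma}, $\cA_m^*$ is closed and satisfies \eqref{eq:abstain}. It contains $\delta_0$. Let $G(P)\ge x$. A procedure with power $x$ and cost $K_P(x)\le\sigma_m(x)$ is permitted. An $\cA_m^*$-most powerful procedure thus has some power $y\ge x$, and its gain is at least $y-\sigma_m(y)\ge x-\sigma_m(x)$. This is one inequality in (a), and the other follows from (b).

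To prove (b), fix $P$ with $G(P)\ge x$. It suffices to show that
\begin{equation}\label{eq:goal}
W_\cA^+(x)\le x-K_P(x).
\end{equation}
Let $y$ be the power of the $\cA$-most powerful procedures in $P$. If $y\le x$, each of them has gain at most $y-K_P(y)$, and \eqref{eq:goal} follows from \eqref{eq:mono}.

If $y>x$, take $x'\in(x,y]$. By \eqref{eq:abstain} there is $\mu\in\cA\cap\cL(P)$ with power $x'$. Lemma~\ref{lem:force} and \eqref{eq:circ} give
\[
W_\cA^+(x)\le\cG(\mu^\circ)\le x'-K_P(x')\le x'-K_P(x).
\]
Letting $x'\downarrow x$ proves \eqref{eq:goal}.
\end{proof}

Apart from barren outcomes, $\cA_m^*$ is also the largest optimal criterion. If $W^+_\cA(x)=x-\sigma_m(x)$ for all $x$, then Lemma~\ref{lem:force} with $x\uparrow\tau(\mu)$ shows that $\mu^\circ\in\cA_m^*$ for every $\mu\in\cA$.

\subsection{A fixed price}
For the gain of \citet{MTM2013}, the best criterion can be written down.

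\begin{corollary}\label{cor:fixed}
Let $c(v)=\lambda v$ with $\lambda>0$. Then $\sigma_m(x)=\lambda x(m-x)/(x+\lambda m)$, and $\cA_m^*$ is the constraint
\begin{equation}\label{eq:fixed}
\lambda\,\E\V\le\Bigl(1-\frac{\E R}{m}\Bigr)\E\T .
\end{equation}
Its guarantee is $(1+\lambda)x^2/(x+\lambda m)$. The smallest worst-case regret $\sup_x\{x-W_\cA(x)\}$ of any error criterion is $\lambda m/(\sqrt{\lambda+1}+\sqrt\lambda)^2$, and \eqref{eq:fixed} attains it.
\end{corollary}

\begin{proof}
Let $G(P)\ge x>0$, and let $v$ and $t$ be the expected numbers of false and true rejections of an oracle. Then $x(v+t)\le m(t-\lambda v)$, that is, $v/t\le(m-x)/(x+\lambda m)$. Running the oracle with probability $x/t$ and abstaining otherwise gives power $x$ at cost $\lambda xv/t$. This is the upper bound on $\sigma_m$.

For the lower bound, take no data and let the nulls be true independently with probability $\pi_0=(m-x)/\{(1+\lambda)m\}$. Rejecting everything has gain $x$. Every procedure has $\E\V=\pi_0(1-\pi_0)^{-1}\E\T$, and $\pi_0/(1-\pi_0)=(m-x)/(x+\lambda m)$.

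The constraint and its guarantee follow by rearranging. With $z=\lambda+x/m$ we have $\sigma_m(x)=\lambda m\{1+2\lambda-z-\lambda(1+\lambda)/z\}$. The maximum is at $z=\sqrt{\lambda(1+\lambda)}$ and has the stated value.
\end{proof}

For comparison, the marginal FDR constraint $\E\V\le q\,\E R$ has worst-case regret at least $\lambda m/(2\lambda+1)$ at every level $q$. For $\lambda\ge1$ this is nearly twice the optimum. To see it, take the problem without data and with $\pi_0=1/(2\lambda+1)$. If $q<\pi_0$, nothing may be rejected. If $q\ge\pi_0$, apply Lemma~\ref{lem:force} to the outcome law of rejecting everything.

\section{Asymptotically optimal error rates}\label{sec:asym}
\subsection{General results}
From now on $c$ is convex and not identically zero, so the price of one more false rejection does not decrease. The \emph{efficiency} of a sequence of criteria $(\cA_m)$, one for each number of tests, is
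\[
\Eff(\cA_\bullet)=\liminf_{x\to\infty}\ \inf_{m\ge x}\ \frac{W_{\cA_m}(x)}{x}.
\]
It is the fraction of the best possible gain that is secured in all problems where that gain is large. Put
\[
M(u)=\limsup_{v\to\infty}\frac{c(uv)}{c(v)}\quad(0<u\le1),\qquad
\kappa(c)=\sup_{0<u<1}\frac{(1-u)M(u)}{u},
\]
where $v$ runs over the integers. The function $M$ is convex, hence continuous on $(0,1)$. Also $M(u)/u$ is non-decreasing and at most $1$.

\begin{theorem}\label{thm:eff}
For a nonzero convex cost $c$, the largest efficiency of any sequence of error criteria is $1-\kappa(c)$. It is positive if and only if $M(u)<u$ for some $u\in(0,1)$.
\end{theorem}

\begin{proof}
Put $\sigma(x)=\sup_{m\ge x}\sigma_m(x)$. By Lemma~\ref{lem:sigma}, $\sigma(x)/x$ is non-increasing. By Theorem~\ref{thm:main}, it suffices to show that its limit is $\kappa(c)$.

\emph{Lower bound.} Fix $u\in(0,1)$. For a large integer $v$, put $t=\lceil c(v)/(1-u)\rceil$ and $m=v+t$. Let there be no data, and let exactly $v$ nulls be true, in uniformly random positions. Rejecting everything has gain $t-c(v)\ge ut$. A procedure with power $ut$ has $\E\V=uv$, so its cost is at least $c(uv)$ by Jensen's inequality. Thus $\sigma(ut)/(ut)\ge c(uv)/(ut)$. As $v\to\infty$, the upper limit of the right side is $(1-u)M(u)/u$.

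\emph{Upper bound.} To \emph{thin} a procedure at rate $u$ is to keep each of its rejections independently with probability $u$. This multiplies the power by $u$. The cost becomes $\E B_{\V}(u)$, where $B_v(u)=\E c(\mathrm{Bin}(v,u))$. Since $c$ is convex, the polynomial $B_v$ is convex on $[0,1]$. It vanishes at $0$, so $B_v(u)/u$ is non-decreasing.

For $u<u'<1$ we have $B_v(u)\le c(u'v)+c(v)\Pro\{\mathrm{Bin}(v,u)>u'v\}$. By the law of large numbers and the continuity of $M$, for every $u\in(0,1)$ and $\eta>0$ there is a constant $D$ with
\begin{equation}\label{eq:thin}
B_v(u)\le\{M(u)+\eta\}\,c(v)+D\qquad\text{for all }v .
\end{equation}
This is trivially true for $u=1$ as well.

Fix $n\ge2$, put $u_j=j/n$, and choose $D_n$ so that \eqref{eq:thin} holds at $u_1,\dots,u_n$ with $\eta=n^{-2}$. Let $G(P)\ge x>0$, and let an oracle have power $x^*$ and cost $C$. Thin it at rate $u=x/x^*$, which gives power $x$. Since $C\le x^*-x$, we have $uC\le(1-u)x$. If $u_{j-1}<u\le u_j$, then
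\[
K_P(x)\le\frac{u}{u_j}\,\E B_{\V}(u_j)
\le x(1-u)\frac{M(u_j)+n^{-2}}{u_j}+D_n
\le\Bigl\{\kappa(c)+\frac2n\Bigr\}x+D_n .
\]
The last step uses $1-u\le1-u_j+1/n$, $M(u_j)\le u_j$ and $u_j\ge1/n$. The bound involves neither $P$ nor $m$. Let $x\to\infty$ and then $n\to\infty$.

Finally, if $M(u)=u$ for all $u$, then $\kappa(c)=1$. If $M(u_0)<u_0$, then $\kappa(c)\le\max\{M(u_0)/u_0,\,1-u_0\}<1$.
\end{proof}

No error criterion has positive efficiency when $c(v)=\lambda v$, or even when $c(v)\sim v\log v$. For an exponential cost, efficiency $1$ is possible.

\subsection{The case of a power cost}
For $b>1$ define
\begin{equation}\label{eq:k}
k(b)=\max_{0\le u\le1}u^{b-1}(1-u)=\frac{(b-1)^{b-1}}{b^{\,b}} .
\end{equation}
Thus $k(2)=1/4$ and $k(3)=4/27$.

\begin{corollary}\label{cor:power}
\begin{enumerate}
\item[(a)] Let $c$ be convex with $c(v)\sim\lambda v^a$, where $\lambda>0$ and $a>1$. The largest efficiency is $1-k(a)$. It is attained by the criterion $\E c(\V)\le k(a)\,\E\T$.
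\item[(b)] Let $c(v)=\lambda(1+2+\dots+v)$. For every $m$ and every problem $P$, every most powerful procedure subject to
\begin{equation}\label{eq:sqrt}
2\lambda\,\E[\V(\V+1)]\le\E\T
\end{equation}
has gain at least $\frac34\bigl\{G(P)-\sqrt{8\lambda G(P)}\bigr\}$. No sequence of error criteria has efficiency above $3/4$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Here $M(u)=u^a$, so $\kappa(c)=k(a)$. If $G(P)\ge x$, some procedure has power $x$ and cost at most $\sigma(x)=\{k(a)+o(1)\}x$. Thin it at a fixed rate $u<1$. By \eqref{eq:thin} and $u^a<u$, the new cost is at most $k(a)ux$ for large $x$, uniformly in $P$ and $m$. The thinned procedure is then permitted. A most powerful permitted procedure therefore has power at least $ux$ and gain at least $\{1-k(a)\}ux$. Let $u\uparrow1$.

(b) Write $G=G(P)$. Constraint \eqref{eq:sqrt} says that the cost is at most a quarter of the power. So it suffices to find a permitted procedure with power at least $G-\sqrt{8\lambda G}$, and we may assume $G>8\lambda$. Let an oracle have cost $C$ and power $t=G+C$. If $C\le t/4$, the oracle is permitted. Otherwise put
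\[
z=\frac{t}{2\sqrt C}\ge\sqrt G,\qquad u=\frac{t/4-\sqrt{2\lambda C}}{C}\in(0,1).
\]
For this cost $B_v(u)=u^2c(v)+\lambda u(1-u)v$, and the oracle satisfies $\lambda\E\V\le\sqrt{2\lambda C}$. Thinning it at rate $u$ gives cost at most $u^2C+u\sqrt{2\lambda C}=ut/4$, which is permitted. The power is $ut=z^2-\sqrt{8\lambda}\,z\ge G-\sqrt{8\lambda G}$. The last assertion follows from (a).
\end{proof}

Up to lower order terms, the criterion in (a) is
\[
\frac{(\E\,\V^a)^{1/a}}{(\E\T)^{\gamma}}\le\Bigl(\frac{k(a)}{\lambda}\Bigr)^{1/a},\qquad\gamma=\frac1a .
\]
It resembles the SEV with $s(r)=r^\gamma$, but its numerator is a higher moment of $\V$. The difference matters when the analyst may use any procedure.

Indeed, the FWER, the FDR and every SEV, at a fixed positive level and with a fixed scaling function, permit all laws with $\E\V\le\alpha_0$ for some $\alpha_0>0$. One such law has $\T$ equal to an integer $t>x$, with $\V=v$ with probability $\alpha_0/v$ and $\V=0$ otherwise. Lemma~\ref{lem:force} gives $W_{\cA_m}^+(x)\le t-\alpha_0c(v)/v$ for $m\ge t+v$. All these criteria therefore have efficiency $-\infty$ whenever $c(v)/v\to\infty$. A related effect, that the most powerful FDR procedure may gamble on a very large rejection set, is described by \citet{HR2021} and \citet{NieWu2023}.

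\section{Optimal SU procedures under the unconditional independent model}\label{sec:su}
We now turn to procedures that neither know the model nor randomize. Given thresholds $0=t_0\le t_1\le\dots\le t_m\le1$, the SU procedure takes $R=\max\{r:p_{(r)}\le t_r\}$, with $p_{(0)}=0$, and rejects the $R$ p-values that are at most $t_R$. We write $\cT$ for a choice of thresholds for every $m$. Any scaling function and any level, both allowed to depend on $m$, give such an array.

We use the two-groups model of \citet{Efron2001}. The $m$ tests are independent, and each null is false with probability $\pi_1=1-\pi_0$. Null p-values are uniform, and the others have the concave c.d.f.
\[
F(u)=\int\bPhi\bigl(\bPhi^{-1}(u)-\Delta\bigr)\,d\nu(\Delta).
\]
Here $\bPhi$ is the standard normal upper tail and $\nu$ is any law of effects on $(0,\infty)$.

For $0\le\beta<1$, call a sequence $(P_m)$ of such problems \emph{$\beta$-sparse} if
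\[
\pi_1\to0,\qquad\pi_1\le m^{-\beta},\qquad G(P_m)\to\infty .
\]
Both $\pi_1$ and $\nu$ may vary with $m$. All sequences in this section may be indexed by any infinite set of values of $m$. Let $\Eff_\beta(\cT)$ be the infimum, over $\beta$-sparse sequences, of the lower limit of the gain of the SU procedure divided by $G(P_m)$. The benchmark is still the best of all procedures that know $P_m$. Finally, call a sequence of ranks $r=r_m$ \emph{moderate} if $r\to\infty$ and $\log r=o(\log m)$.

\begin{theorem}\label{thm:su}
Let $c$ be convex with $c(v)\sim\lambda v^a$, where $\lambda>0$ and $a\ge1$. Let $0\le\beta<1$, with $\beta>0$ if $a=1$. Put
\[
\kappa=k\Bigl(\frac{a}{\sqrt{1-\beta}}\Bigr),\qquad
\alpha=\begin{cases}(\kappa/\lambda)^{1/a},&a>1,\\ \kappa/(\lambda+\kappa),&a=1.\end{cases}
\]
\begin{enumerate}
\item[(a)] The thresholds $t_r=\min(1,\alpha r^{1/a}/m)$ have $\Eff_\beta=1-\kappa$.
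\item[(b)] Every array has $\Eff_\beta(\cT)\le1-\kappa$, even if $\nu$ is required to be a point mass.
\item[(c)] If $\Eff_\beta(\cT)=1-\kappa$, then $mt_r\sim\alpha r^{1/a}$ along every moderate sequence of ranks.
\item[(d)] For fixed $\alpha'>0$ and $\gamma\in[0,1]$ with $\gamma\ne1/a$, the thresholds $\min(1,\alpha'r^\gamma/m)$ have $\Eff_\beta\le0$.
\end{enumerate}
\end{theorem}

Some values of the best efficiency $1-\kappa$ follow. The entry for $a=1$ and $\beta=0$ comes from letting $\beta\downarrow0$ in (b), and is attained by rejecting nothing.
\begin{center}
\begin{tabular}{l|cccc}
 & $\beta=0$ & $\beta=1/4$ & $\beta=1/2$ & $\beta=3/4$\\ \hline
fixed price ($a=1$) & $0$ & $0.365$ & $0.575$ & $0.750$\\
linearly rising price ($a=2$) & $0.750$ & $0.794$ & $0.841$ & $0.895$
\end{tabular}
\end{center}
For the cost $\lambda(1+\dots+\V)$ and $\beta=0$, the optimal thresholds are $t_r=m^{-1}\sqrt{r/(2\lambda)}$. For a fixed price and $\beta=3/4$, they are those of the Benjamini--Hochberg procedure at level $1/(4\lambda+1)$. This does not conflict with the simulations of \citet{MTM2013}, in which the level was held at $0.05$ and $\gamma$ was tuned to a given model.

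\subsection{Preliminaries}
We measure thresholds on the scale $v=mu$ and write $v_r=mt_r$. Let $\hat V(v)$ and $\hat T(v)$ count the null and the non-null p-values that are at most $v/m$, and let $N=\hat V+\hat T$. These counts are binomial, with respective means
\[
\pi_0v,\qquad T(v)=m\pi_1F(v/m),\qquad n(v)=\pi_0v+T(v).
\]
We take $\hat T$ and $T$ to be constant beyond $m$.

Two standard facts about a binomial variable $Z$ will be used. If $\E Z\to\infty$, then $Z/\E Z\to1$ in $L^q$ for every finite $q$, so that $\E c(Z)\sim\lambda(\E Z)^a$. If $\E Z\le(1-\delta)r$, then Chernoff's bound gives
\begin{equation}\label{eq:chernoff}
\Pro(Z\ge r)\le e^{-\delta^2r/2}.
\end{equation}

By independence and the Neyman--Pearson lemma, any procedure with $\E\V=\pi_0v$ has power at most $T(v)$. Jensen's inequality then gives
\begin{equation}\label{eq:Gbar}
G(P_m)\le\bG:=\max_{0\le v\le m}\{T(v)-c(\pi_0v)\}.
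\end{equation}
Put $d=\sqrt{1-\beta}$ and $b=a/d>1$, so that $\kappa=k(b)$. Let $\psi(v)=(v/\alpha)^a$ be the inverse of $r\mapsto\alpha r^{1/a}$. In both cases of the definition of $\alpha$,
\begin{equation}\label{eq:psi}
\psi(v)-\pi_0v\sim\lambda v^a/\kappa\qquad\text{as }v\to\infty,\ \pi_0\to1 .
\end{equation}
Sparsity limits the rate at which $T$ can grow.

\begin{lemma}\label{lem:elastic}
Along a $\beta$-sparse sequence, let $v\to\infty$ with $v=o(m)$. For fixed $y\in(0,1)$,
\[
T(yv)\ge\{y^d-o(1)\}\,T(v)-o(v).
\]
\end{lemma}

\begin{proof}
Let $z=\bPhi^{-1}(v/m)$ and $z+\delta=\bPhi^{-1}(yv/m)$. Then $z^2/2\sim\log(m/v)\to\infty$. The normal hazard rate $h$ is increasing and satisfies $x\le h(x)\le x+1$ for $x\ge0$. In particular $\delta\le z^{-1}\log(1/y)$.

Fix $\eta>0$ and put $\zeta=(d+\eta)z$. Since $m\pi_1\le m^{d^2}$, the effects with $z-\Delta>\zeta$ contribute to $T(v)$ at most
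\[
m^{d^2}e^{-\zeta^2/2}=v^{d^2}(m/v)^{d^2-(d+\eta)^2+o(1)}=o(v).
\]
For all other effects,
\[
\frac{\bPhi(z-\Delta+\delta)}{\bPhi(z-\Delta)}\ge e^{-\delta h(\zeta+\delta)}\ge e^{-\delta(\zeta+\delta+1)}\ge y^{d+\eta}-o(1).
\]
Integrate with respect to $\nu$, and let $\eta$ tend to $0$ slowly.
\end{proof}

\subsection{The efficiency is attained}
We show that the thresholds in (a) have $\Eff_\beta\ge1-\kappa$. Fix a $\beta$-sparse sequence. For large $m$ we have $v_r=\alpha r^{1/a}$ for all $r\le m$. The ratio $n/\psi$ is continuous and non-increasing on $(0,m]$. It tends to infinity at $0$ and is below $1$ at $m$. Let $w$ be the largest solution of $n(w)=\psi(w)$, and put $S=T(w)$.

\emph{Step 1: $S\ge\{1-o(1)\}\bG$.} Let $v^*$ attain the maximum in \eqref{eq:Gbar}, and write $T^*=T(v^*)\ge\bG$. The claim is clear when $v^*\le w$. So consider a subsequence on which $v^*>w$ and $\bG/T^*\to u\in[0,1]$.

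Since $T^*\le\psi(v^*)$, we have $v^*\to\infty$. Since $c(\pi_0v^*)\le T^*\le m\pi_1$, we have $v^*=O(T^*)$ and $v^*=o(m)$. Also $\lambda(v^*)^a/T^*\to1-u$.

Take any $u'\in(0,1)$ with $(u')^{b-1}(1-u)<\kappa$, and put $y=(u')^{1/d}$. Lemma~\ref{lem:elastic} and \eqref{eq:psi} give
\[
T(yv^*)\ge\{u'-o(1)\}T^*,\qquad
\psi(yv^*)-\pi_0yv^*=\Bigl\{\frac{(u')^b(1-u)}{\kappa}+o(1)\Bigr\}T^* .
\]
Hence $n(yv^*)>\psi(yv^*)$ eventually. It follows that $w\ge yv^*$ and $S\ge\{u'-o(1)\}T^*$. If $u>0$, every $u'<u$ is allowed, by \eqref{eq:k}. If $u=0$, some $u'>0$ is allowed. In both cases $\liminf S/\bG\ge1$.

In particular $S\to\infty$. Therefore $w\to\infty$, $S\sim\lambda w^a/\kappa$, and $w=o(m)$. The quantities $S$ and $\psi(w)$ have the same order.

\emph{Step 2: the power.} Fix $y\in(0,1)$. By Lemma~\ref{lem:elastic} and \eqref{eq:psi},
\[
n(yw)-\psi(yw)\ge\{y^d-y^a-o(1)\}S .
\]
As $d<a$, we have $N(yw)\ge\psi(yw)$ with probability tending to $1$. On this event the rank $r=N(yw)$ satisfies $p_{(r)}\le yw/m\le t_r$, so $\T\ge\hat T(yw)$. Consequently $\E\T\ge\{y^d-o(1)\}S$.

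\emph{Step 3: the cost.} Fix $y>1$. Lemma~\ref{lem:elastic}, applied at $yw$ with ratio $1/y$, gives
\begin{equation}\label{eq:up}
T(yw)\le\{y^d+o(1)\}S .
\end{equation}
So there is $\delta>0$ such that, for large $m$, $n(v)\le(1-\delta)\psi(v)$ at $v=yw$, and hence at all $v\ge yw$. For $r\ge\psi(yw)$, \eqref{eq:chernoff} yields
\[
\Pro(R=r)\le\Pro\{N(v_r)\ge r\}\le e^{-\delta^2r/2}.
\]
If $R<\psi(yw)$, then $\V\le\hat V(yw)$. Therefore
\[
\E c(\V)\le\E c\bigl(\hat V(yw)\bigr)+\sum_{r\ge\psi(yw)}c(r)e^{-\delta^2r/2}=\{\kappa y^a+o(1)\}S .
\]

Letting $y\to1$ in Steps 2 and 3 shows that the gain is at least $\{1-\kappa-o(1)\}S$. Step 1 and \eqref{eq:Gbar} complete the argument.\qed

\subsection{No other thresholds do better}
Let $\cT$ be any array. We use two kinds of problems, each with a common effect $\Delta$.

\begin{lemma}[Strong effects]\label{lem:strong}
If $v_r\ge y\alpha r^{1/a}$ along a moderate sequence, with $y>1$, then $\Eff_\beta(\cT)\le1-\kappa y^a$.
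\end{lemma}

\begin{proof}
Put $v=y\alpha r^{1/a}$, fix $y'\in(1,y)$, and let $L=\lambda(v/y')^a/\kappa$. Take $\pi_1=L/m=m^{-1+o(1)}$. For each $m$, choose $\Delta$ so large that $T(v)\ge L-1$ and $G(P_m)\ge L-1$. The sequence is $\beta$-sparse for large $m$, and $G(P_m)\sim L$.

Since $r=\psi(v/y)$, we have $\liminf n(v)/r>1$. So $j=N(v)\ge r$ with probability tending to $1$. On this event $p_{(j)}\le v/m\le t_r\le t_j$, and hence $\V\ge\hat V(v)$. The cost is thus at least $\{1-o(1)\}\lambda v^a=\{\kappa(y')^a-o(1)\}L$, while the power is at most $L$. This gives $\Eff_\beta(\cT)\le1-\kappa(y')^a$. Let $y'\uparrow y$.
\end{proof}

For $0<q\le1$ put $f_q(y)=qy^d-\kappa y^a$. In the variable $z=y^d$, the function $f_1$ is $z-k(b)z^b$. This is concave, with maximum $1$ at $z=b/(b-1)$. In particular $f_1$ increases strictly on $[0,1]$, from $0$ to $1-\kappa$.

\begin{lemma}[Weak effects]\label{lem:weak}
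Suppose that $\limsup v_r/(\alpha r^{1/a})\le1$ along every moderate sequence, and that this ratio tends to $y_0$ along one of them. Then $\Eff_\beta(\cT)\le f_1(y_0)$.
\end{lemma}

\begin{proof}
Let $r$ be the latter sequence. In this proof put $w=\alpha r^{1/a}$ and $S=\lambda w^a/\kappa$. Fix $q\in(0,1)$ and take
\[
\pi_1=\frac{m^{-\beta}}{\log m},\qquad z=\bPhi^{-1}\Bigl(\frac wm\Bigr),\qquad\zeta=\bPhi^{-1}\Bigl(\frac{qS}{m\pi_1}\Bigr),\qquad\Delta=z-\zeta .
\]
For large $m$ we have $qS/\pi_1>w$, so $\Delta>0$. As $r$ is moderate, $z\sim\sqrt{2\log m}$ and $\zeta/z\to d$. For fixed $y>0$, Mills' ratio gives $\bPhi^{-1}(yw/m)=z-\{\log y+o(1)\}/z$, and then
\begin{equation}\label{eq:powerlaw}
T(yw)/S\to qy^d .
\end{equation}
Using a fixed threshold, we get $G(P_m)\ge\{\max f_q-o(1)\}S$. In particular the sequence is $\beta$-sparse.

Put $Y=v_R/w$ and $\Gamma(y)=\hat T(yw)-c(\hat V(yw))$. The gain of the SU procedure is $\E\Gamma(Y)$. Fix $B>1$ so large that $\kappa B^{a-d}\ge2^{a+3}$.

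\emph{The range $Y\le B$.} The counts are monotone in $y$ and, after scaling, have continuous limits. Hence $\hat T(yw)/S\to qy^d$, $\hat V(yw)/w\to y$ and $\Gamma(y)/S\to f_q(y)$ in probability, uniformly on $[0,B]$.

Now $r=S$ if $a>1$, and $r=S+w$ if $a=1$. Since $q<1$ and $d<a$, there is $\delta>0$ such that, with probability tending to $1$,
\begin{equation}\label{eq:below}
N(yw)\le(1-\delta)\,r\max(1,y^a)\qquad\text{for all }y\le B .
\end{equation}
Suppose that \eqref{eq:below} holds, $Y\le B$ and $R>r$. As $R=N(Yw)$, we must have $Y>1$, $R\le B^ar$ and $R\le(1-\delta)rY^a=(1-\delta)\psi(v_R)$. However,
\[
\max_{r<j\le B^ar}\frac{\psi(v_j)}{j}\le1+o(1),
\]
because the maximizing ranks form a moderate sequence. This is a contradiction for large $m$.

So, outside an event of vanishing probability, $Y\le B$ implies $R\le r$ and hence $Y\le y_0+o(1)$. On $\{Y\le B\}$ we have $\Gamma(Y)/S\le\hat T(Bw)/S$, which is bounded in $L^2$. It follows that
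\begin{equation}\label{eq:near}
\E[\Gamma(Y)_+;\,Y\le B]\le\Bigl\{\max_{y\le y_0}f_q(y)+o(1)\Bigr\}S\le\{f_1(y_0)+o(1)\}S .
\end{equation}

\emph{The range $Y>B$.} For $j\ge0$ with $\xi_j=2^jBw\le m$, put $D_j=\lambda\xi_j^a/2^{a+1}$ and $Z_j=\hat T(2\xi_j)$. The following bounds hold for large $m$, uniformly in $j$. First, $c(\xi_j/2)\ge D_j$. Second, by concavity, \eqref{eq:powerlaw} and the choice of $B$,
\[
\E Z_j\le2^{j+1}T(Bw)\le2^{j+1}B^dS\le D_j/2 .
\]
Third, $\Pro\{\hat V(\xi_j)<\xi_j/2\}\le e^{-\xi_j/24}$, by the lower-tail Chernoff bound and $\pi_0\ge3/4$.

For $\xi_j\le yw\le2\xi_j$ we have
\[
\Gamma(y)_+\le(Z_j-D_j)_++Z_j\mathbf 1\{\hat V(\xi_j)<\xi_j/2\}.
\]
Use $x_+\le2^x$ and $\E2^{Z_j}\le e^{\E Z_j}$ for the first term, and the Cauchy--Schwarz inequality for the second. This gives
\begin{equation}\label{eq:far}
\E[\Gamma(Y)_+;\,Y>B]\le\sum_j\Bigl\{(\sqrt e/2)^{D_j}+D_je^{-\xi_j/48}\Bigr\}\to0 .
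\end{equation}

By \eqref{eq:near} and \eqref{eq:far}, $\Eff_\beta(\cT)\le f_1(y_0)/\max f_q$. As $q\uparrow1$, the denominator tends to $1$.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:su}]
If Lemma~\ref{lem:strong} applies for some $y>1$, then $\Eff_\beta(\cT)<1-\kappa$. Otherwise Lemma~\ref{lem:weak} applies to every limit point $y_0\in[0,1]$ of $v_r/(\alpha r^{1/a})$ along a moderate sequence. It gives $\Eff_\beta(\cT)\le f_1(y_0)\le1-\kappa$, and the last inequality is strict unless $y_0=1$. This proves (b) and (c), and completes (a).

For (d), if $\gamma>1/a$, then Lemma~\ref{lem:strong} applies with every $y>1$. If $\gamma<1/a$, then Lemma~\ref{lem:weak} applies with $y_0=0$.
\end{proof}

\subsection{The source of the loss}
The loss $\kappa$ is not caused by ignorance of the model. It disappears if the threshold maximizes an estimate of the gain. For a fixed price, the following rule is the support line procedure of \citet{SXF2024}.

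\begin{proposition}\label{prop:direct}
Under the assumptions of Theorem~\ref{thm:su}, let $\hat v$ maximize $N(v)-v-c(v)$ on $[0,m]$, and reject the p-values that are at most $\hat v/m$. Along every $\beta$-sparse sequence, the gain of this procedure is $\{1-o(1)\}G(P_m)$.
\end{proposition}

\begin{proof}
Take $w$, $S$ and $v^*$ from the proof of attainment, which showed that $S=O(G(P_m))$. Put $\chi(v)=v+c(v)$, and fix $B>1$ with $B^d<\kappa B^a/2$. By \eqref{eq:up}, $T(Bw)\le c(Bw)/2$ for large $m$. Since $T$ is concave and $c$ is convex, $T(v)\le c(v)/2$ for all $v\ge Bw$. Hence $v^*\le Bw$, and there is $\delta>0$ with $n(v)\le(1-\delta)\chi(v)$ for all $v\ge Bw$.

Suppose that $\hat v>Bw$ and that $r$ hypotheses are rejected. The objective is $0$ at $v=0$, so $r\ge\chi(\hat v)$. Thus $r>\chi(Bw)$ and $N(\chi^{-1}(r))\ge r$. By \eqref{eq:chernoff} this has probability at most $e^{-\delta^2r/2}$. Summing over $r$ shows that $\{\hat v>Bw\}$ has vanishing probability and contributes $o(1)$ to the cost.

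Uniformly on $[0,Bw]$, we have $\hat T(v)-T(v)=o_\Pro(S)$ and $\hat V(v)-v=o_\Pro(w)$. Indeed, the counts are monotone and their means are continuous, so it suffices to apply Chebyshev's inequality on a finite grid with equally spaced means. On this interval, both the objective and the realized gain therefore differ from $T(v)-c(\pi_0v)$ by $o_\Pro(S)$.

The realized gain at $\hat v$ is thus at least $\bG-o_\Pro(S)$. On $\{\hat v\le Bw\}$ it is bounded below by $-c(\hat V(Bw))$, which is uniformly integrable after division by $S$. Take expectations and use \eqref{eq:Gbar}.
\end{proof}

\section{Conclusion}
Once the cost of false discoveries is specified, the choice of an error rate has an exact answer in the worst-case sense. The best criterion scales the expected cost with the power. It guarantees a positive fraction of a large possible gain precisely when the price of a false discovery rises fast enough. For a linearly rising price that fraction is $3/4$, and the false discoveries should be allowed to grow like the square root of the true ones. This gives a theoretical basis for the exponent $\gamma=1/2$ and also fixes the level that goes with it.

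The two impossibility results have different scopes. Theorem~\ref{thm:main} covers all error criteria, but its least favorable problems may involve dependence between the hypotheses. Theorem~\ref{thm:su} uses only independent Gaussian tests, but it covers only SU procedures. We have not determined the best error criterion when the problems are restricted to independent tests and the analyst remains free to use any procedure.

\end{document}
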